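# A short proof of the Burer–Dong separation theorem for cones of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P=\{x: Ax=0,\ Bx\ge 0\}$ be a polyhedral cone with at least one inequality and a point satisfying all of its inequalities strictly. Burer and Dong showed that one can separate over $\mathcal C=\operatorname{cone}\{xx^T:x\in P\}$ by solving one optimization problem over the dual of the cone $\mathcal C_{\rm bd}$ generated by the relative boundary of $P$. We give a short, self-contained proof of their theorem, including attainment of the optimum and without assuming that $P$ is pointed. The proof rests on one observation: if a matrix lies in the standard semidefinite relaxation of $\mathcal C$ but not in $\mathcal C$, then *every* homogeneous inequality separating it from $\mathcal C_{\rm bd}$ is valid for $\mathcal C$. For matrices in the relaxation, the optimization problem can therefore be replaced by one call to any exact separation procedure for $\mathcal C_{\rm bd}$ and one sign test.

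**Keywords:** Quadratic form, Separation, Completely positive matrix, Copositive matrix, Rank-one decomposition

**Mathematics Subject Classification:** 90C20, 90C22, 15B48

## 1 Introduction

Let $L:=\{x\in\Re^n:Ax=0\}$ and $P:=\{x\in L:Bx\ge0\}$. Nonconvex quadratic programs over $P$ lead to linear problems over

$$\mathcal C:=\mathcal C(P):=\operatorname{cone}\{xx^T:x\in P\}. \tag{1}$$

This cone is intractable in general, so it is commonly relaxed to

$$\mathcal D:=\{X\succeq0: AXA^T=0,\ AXB^T=0,\ BXB^T\ge0\}. \tag{2}$$

One then wants to cut off the points of $\mathcal D\setminus\mathcal C$. The main theorem of Burer and Dong [5, Theorem 2] says that this can be done by optimizing over the dual of $\mathcal C_{\rm bd}:=\mathcal C(\operatorname{bd}(P))$. It gave the first separation algorithm for $5\times5$ completely positive matrices.

The proof in [5] is the only one we know of. It uses pointedness to normalize the input $X$ and forms a Schur complement of $X$. It then applies a penalty argument of Finsler type on a hyperplane, and minimizes a quadratic over a compact slice of $P$ [5, Lemmas 1–3 and Theorem 2]. A dimension count and a study of recession directions supply an optimal solution [5, Proposition 1 and Lemma 4].

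We take a different route, which needs none of these steps. Suppose that a quadratic form $q$ is nonnegative on $\operatorname{bd}(P)$ and cuts off $X\in\mathcal D$. Then $X$ is a sum of matrices $vv^T$ with $q(v)<0$. Up to sign, any two vectors at which $q$ is negative are joined by a segment on which $q$ stays negative, and such a segment cannot cross $\operatorname{bd}(P)$. So if $q$ is negative anywhere on $P$, then all the vectors $v$ lie in $\pm P$, and $X\in\mathcal C$.

Section 2 carries out this argument. Section 3 deduces the theorem of Burer and Dong, a simpler separation test, and their nonlinear representation of $\mathcal C$. These two sections use only the spectral theorem and elementary convexity. Section 4 specializes the results to completely positive matrices.

### 1.1 Notation and terminology

The space $\mathcal S_n$ of symmetric matrices carries the inner product $\langle Q,X\rangle=\operatorname{trace}(QX)$, and $e$ is the all-ones vector. The quadratic form of a matrix $Q\in\mathcal S_n$ is always written $q(x):=\langle x,Qx\rangle$. A star denotes the dual cone. Thus $Q\in\mathcal C^*$ means that $q\ge0$ on $P$, and $Q\in\mathcal C_{\rm bd}^*$ means that $q\ge0$ on $\operatorname{bd}(P)$. We say that $Q$ *separates* $X$ from a cone $\mathcal K$ if $Q\in\mathcal K^*$ and $\langle Q,X\rangle<0$.

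## 2 Properties of Forms That Are Nonnegative on the Boundary

The following assumption is in force throughout.

**Assumption 1.** *The matrix $B$ has at least one row, and $Bx>0$ for some $x\in L$.*

It is implied by the standing assumptions of [5], which also require $P$ to be pointed and to meet $\{x:x_1=1\}$. As in [5], $\operatorname{bd}(P)$ is the set of $x\in P$ for which $Bx$ has a zero entry. By Assumption 1, this is the boundary of $P$ relative to $L$, and it is the union of the facets of $P$.

Directly from the definitions, $\mathcal C_{\rm bd}\subseteq\mathcal C\subseteq\mathcal D$. We use three other elementary facts.

- **(F1)** If $X\in\mathcal D$ and $w\ge0$, then $XB^Tw\in P$, by (2).
- **(F2)** If $X=\sum_jv_jv_j^T\in\mathcal D$, then each $v_j\in L$, because $\sum_j\|Av_j\|^2=\operatorname{trace}(AXA^T)=0$.
- **(F3)** If $K$ is a closed cone, convex or not, then $\mathcal C(K)$ is closed, because its trace-one slice is the convex hull of a compact set. So any matrix outside $\mathcal C(K)$ can be separated from it.

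The first lemma is a weak form of the rank-one decomposition of Sturm and Zhang [11]. We prove it by averaging over sign vectors, a device familiar from the proof of the S-lemma in [2].

**Lemma 1.** *If $X\succeq0$ and $\langle Q,X\rangle<0$, then $X$ is a finite sum $\sum_jv_jv_j^T$ with $q(v_j)<0$ for all $j$.*

*Proof.* Write $X=VV^T$ with $V$ square. After multiplying $V$ on the right by an orthogonal matrix, we may assume that $V^TQV$ is diagonal. For $s\in\{-1,1\}^n$, put $v_s:=2^{-n/2}Vs$. Then $\sum_sv_sv_s^T=X$, since $\sum_sss^T=2^nI$. Moreover, $q(v_s)=2^{-n}\operatorname{trace}(V^TQV)=2^{-n}\langle Q,X\rangle<0$. □

The second lemma is the intermediate value theorem on a segment. The idea of moving along a line with a nonpositive cross term also appears in [5, Lemma 3].

**Lemma 2.** *Let $Q\in\mathcal C_{\rm bd}^*$, $u\in P$ and $v\in L$. If $q(u)<0$, $q(v)<0$ and $\langle u,Qv\rangle\le0$, then $Bv>0$.*

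*Proof.* Expanding $q((1-t)u+tv)$ shows that $q<0$ on the segment $[u,v]\subseteq L$, so the segment misses $\operatorname{bd}(P)$. Hence the continuous function $z\mapsto\min_i(Bz)_i$ has no zero on it. This function is nonnegative at $u$, so it is positive at $v$. □

Together, the lemmas give the key result.

**Proposition 1.** *Let $Q$ separate $X\in\mathcal D$ from $\mathcal C_{\rm bd}$. If $Q\notin\mathcal C^*$, then $X\in\mathcal C$ and $q(XB^Te)<0$.*

*Proof.* Take $u\in P$ with $q(u)<0$. Write $X=\sum_jv_jv_j^T$ as in Lemma 1, choosing the sign of each $v_j$ so that $\langle u,Qv_j\rangle\le0$. By (F2) and Lemma 2, $v_j\in L$ and $Bv_j>0$ for all $j$. Thus $X\in\mathcal C$.

Next, $\langle v_i,Qv_j\rangle<0$ for all $i,j$, since otherwise Lemma 2 applied to $v_i$ and $-v_j$ would give $Bv_j<0$. The vector $XB^Te=\sum_j\langle e,Bv_j\rangle v_j$ is a positive combination of the $v_j$, so $q(XB^Te)<0$. □

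## 3 Separation and Representation

### 3.1 The separation algorithm

Here is the procedure of Burer and Dong. As in [5], its subproblems are understood to be solved exactly.

> **Algorithm 1** (Burer and Dong [5]). The input is $X\in\mathcal S_n$.
>
> 1. If $X\notin\mathcal D$, answer NO and output a matrix separating $X$ from $\mathcal D$.
> 2. Otherwise, fix any $X^0\in\operatorname{relint}(\mathcal C_{\rm bd})$ and find a minimizer $\bar Q$ of
> $$\kappa:=\min\left\{\langle Q,X\rangle:\ Q\in\mathcal C_{\rm bd}^*,\ \ \langle Q,X^0\rangle\le1,\ \ q(XB^Te)\ge0\right\}. \tag{3}$$
> 3. Answer YES if $\kappa\ge0$. If $\kappa<0$, answer NO and output $\bar Q$.

Proposition 1 already shows that a cut returned in Step 3 is valid. The next lemma is needed only to show that the minimum in (3) exists.

**Lemma 3.** $\mathcal D\setminus\mathcal C\subseteq\operatorname{span}(\mathcal C_{\rm bd})$.

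*Proof.* Suppose that $X\in\mathcal D\setminus\mathcal C$ lies outside the span. Then some $Q$ orthogonal to $\mathcal C_{\rm bd}$ has $\langle Q,X\rangle<0$, and Proposition 1 gives $Q\in\mathcal C^*$.

Let $b^T$ be a row of $B$ that defines a facet of $P$. The form $q$ vanishes on this facet, which has interior in the hyperplane $L\cap b^\perp$ of $L$. So $q$ vanishes on the hyperplane, and $q(z)=\langle b,z\rangle\langle c,z\rangle$ on $L$ for some vector $c$. As $q\ge0$ on $P$, we have $\langle c,z\rangle\ge0$ on $\operatorname{relint}(P)$, and hence on $P$. Now $\langle Q,X\rangle=\langle c,Xb\rangle$ by (F2), and $Xb\in P$ by (F1). So $\langle Q,X\rangle\ge0$, a contradiction. □

**Theorem 1.** *Under Assumption 1, the minimum in (3) is attained for every $X\in\mathcal D$. Algorithm 1 answers YES if $X\in\mathcal C$. Otherwise it answers NO and outputs a matrix separating $X$ from $\mathcal C$.*

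*Proof.* Step 1 is correct because $\mathcal D$ is a closed convex cone containing $\mathcal C$. So let $X\in\mathcal D$. By Proposition 1 and the last constraint of (3),

$$\text{every feasible $Q$ with $\langle Q,X\rangle<0$ belongs to $\mathcal C^*$.} \tag{4}$$

If $X\in\mathcal C$, no such $Q$ can exist. Then $Q=0$ is optimal and the answer is YES.

If $X\notin\mathcal C$, take $Q$ separating $X$ from $\mathcal C$. By (F1), a small positive multiple of $Q$ is feasible. So the infimum in (3) is negative, and by (4) any minimizer separates $X$ from $\mathcal C$.

It remains to find a minimizer when $X\notin\mathcal C$. Put $S:=\operatorname{span}(\mathcal C_{\rm bd})$ and $F:=\{Q\in\mathcal C_{\rm bd}^*:\langle Q,X^0\rangle\le1\}$. For some $\epsilon>0$, the closed $\epsilon$-ball of $S$ about $X^0$ lies in $\mathcal C_{\rm bd}$. Every nonzero $Q\in F\cap S$ therefore satisfies

$$0\le\langle Q,\ X^0-\epsilon Q/\|Q\|\rangle\le1-\epsilon\|Q\|,$$

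so $F\cap S$ is compact. Orthogonal projection onto $S$ maps $F$ onto $F\cap S$, and it preserves $\langle Q,X\rangle$ by Lemma 3. Hence $\langle Q,X\rangle$ attains a minimum over $F$, and this minimum is negative. A minimizer lies in $\mathcal C^*$ by Proposition 1, so it satisfies the last constraint of (3) by (F1). It therefore solves (3). □

**Remark.** The proof also bypasses two steps of the April 2011 version of [5] that need repair as written. Both can be seen for $P=\Re^2_+$.

- The penalty step assumes that if $Q$ is positive semidefinite on $e^\perp$, then $Q+tee^T\succeq0$ for some $t$. This fails for $q(x)=2x_1(x_1+x_2)$, where $\det(Q+tee^T)=-1$ for all $t$.
- The finiteness proof uses $\operatorname{span}(\mathcal C_{\rm bd})=\operatorname{span}(\mathcal D)$. Here, however, $\mathcal C_{\rm bd}$ contains only diagonal matrices.

### 3.2 A simpler test

Proposition 1 does not require $Q$ to be optimal or normalized. It also allows the last constraint of (3) to be checked afterwards instead of being imposed.

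**Corollary 1.** *Let $X\in\mathcal D$, and let $Q$ be any matrix separating $X$ from $\mathcal C_{\rm bd}$. Then*

$$X\notin\mathcal C\iff Q\in\mathcal C^*\iff q(XB^Te)\ge0.$$

*Proof.* If $Q\in\mathcal C^*$, then $X\notin\mathcal C$, and $q(XB^Te)\ge0$ by (F1). If $Q\notin\mathcal C^*$, both statements fail by Proposition 1. □

To separate $X\in\mathcal D$ from $\mathcal C$, it thus suffices to call any exact separation procedure for $\mathcal C_{\rm bd}$ once. If the procedure returns a cut $Q$ with $q(XB^Te)\ge0$, that cut is valid for $\mathcal C$. In every other case, $X\in\mathcal C$.

### 3.3 The nonlinear representation

Burer and Dong derive the following result from strong duality for (3) [5, Proposition 2]. It also follows directly from Proposition 1.

**Corollary 2.** *Let $X\in\mathcal D$ and $x:=XB^Te$. Then $X\in\mathcal C$ if and only if $X=\lambda xx^T+Z$ for some $\lambda\ge0$ and $Z\in\mathcal C_{\rm bd}$.*

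*Proof.* The matrices $\lambda xx^T+Z$ form the cone $\mathcal K:=\mathcal C(\operatorname{bd}(P)\cup\Re_+x)$. It is closed by (F3) and contained in $\mathcal C$ by (F1). If $X\notin\mathcal K$, take $Q$ separating $X$ from $\mathcal K$. Then $Q\in\mathcal C_{\rm bd}^*$ and $q(x)\ge0$, so $Q\in\mathcal C^*$ by Proposition 1. Hence $X\notin\mathcal C$. □

## 4 Completely Positive Matrices

Now let $A$ be empty and $B=I$, so that $P=\Re^n_+$ and Assumption 1 holds.

### 4.1 Literature review

In this case $\mathcal C$, $\mathcal C^*$ and $\mathcal D$ consist of the completely positive, copositive and doubly nonnegative matrices, respectively. For $n\le4$, one has $\mathcal C=\mathcal D$ [9], and every copositive matrix is the sum of a positive semidefinite matrix and a nonnegative one [7]. For $n=5$, special classes of matrices in $\mathcal D\setminus\mathcal C$ were separated in [4, 8] before the general method of [5]. Pfeffer and Samper [10] study the algebraic boundary of $\mathcal C$ for $n=5$. Bodirsky, Kummer and Thom [3] proved that $\mathcal C^*$ has no semidefinite representation for $n\ge5$.

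The elements of $\mathcal C_{\rm bd}^*\setminus\mathcal C^*$ are the classical *almost copositive* matrices [6, 12]. Lemma 2 is in the spirit of that theory, and we claim no novelty for it or for Lemma 1. Decomposing a matrix and choosing the signs of the factors is also how the completely positive cone over a second-order cone is determined in [11]. Our contribution is to combine these ideas in Proposition 1, which we have not seen stated elsewhere, and to derive Theorem 1 from it.

### 4.2 Application and example

A matrix lies in $\mathcal C_{\rm bd}^*$ exactly when its principal submatrices of order $n-1$ are copositive. For $n=5$, the result of [7] quoted above makes (3) a semidefinite program, and Theorem 1 recovers the separation algorithm for $5\times5$ completely positive matrices. The applications in [5] to low-dimensional simplices and boxes are likewise instances of Theorem 1, with the facet cones represented as in [1].

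**Example 1.** The sign test in Corollary 1 cannot be omitted. Let $X=ee^T$ and $Q=(n-1)I-ee^T$. By the Cauchy–Schwarz inequality, $q(z)\ge0$ whenever $z$ has a zero entry. Since $\langle Q,X\rangle=-n$, the matrix $Q$ separates $X$ from $\mathcal C_{\rm bd}$, although $X\in\mathcal C$. The test detects this, because $q(Xe)=-n^3<0$.

## 5 Future Directions

Corollary 1 concerns exact separation. A version with error bounds, for cuts that are only approximately valid on the boundary, would be useful in computation. The corollary also leaves the choice of the cut for $\mathcal C_{\rm bd}$ free, and it would be worth testing which choice works best in a cutting-plane method.
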